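# Phantom rhythms in Fourier-ICA of a delayed broadband source, and a sharp L⁴ inequality for orthonormal bases of trigonometric polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier-ICA absorbs delays between channels into a complex mixing matrix, which is justified for narrow-band sources. We ask what the method returns for a single delayed source with no rhythm at all. For Gaussian white noise observed at $n$ delays spaced one inverse bandwidth apart, in a white Gaussian background, we find all global maximizers of the population kurtosis objective. If the windows are long compared with the total delay, these are the discrete Fourier bases, at every positive signal-to-noise ratio. The output thus consists of $n$ evenly spaced spectral peaks, each with the phase pattern of a travelling rhythm.

The underlying result is that every orthonormal basis of the trigonometric polynomials with $n$ consecutive frequencies satisfies $\sum_j\|P_j\|_4^4\le(2n^2+1)/3$, with equality only for equispaced Dirichlet kernels. We deduce this from a sharp inequality that is stable uniformly in $n$. The robust objective of Fourier-ICA has the same maximizers for weak sources but not, in the long-window limit, when the source's total power over the channels is large. An asymptotic version holds for noise-free coloured sources with irregular, sufficiently dense delays.

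*Key words:* independent component analysis, travelling waves, Dirichlet kernel, Nikolskii inequality, stability

## 1. Introduction

Independent component analysis (ICA) of short-time Fourier coefficients was introduced by Hyvärinen et al. (2010) to find rhythmic sources in EEG and MEG. Their method, Fourier-ICA, pools the coefficients over time and frequency and maximizes the sparseness of the components. Its mixing matrix is complex, so that a source can reach different channels with different delays. As those authors stress, a single complex column describes the delays only if the source is narrow-band.

It is tempting to check this assumption afterwards, by looking for peaks in the spectra of the estimated components. However, a linear combination of delayed copies of a signal is a filtered version of that signal. The separating matrix is then a filter bank, and the objective rewards it for being selective in frequency. This leads to our question: *exactly which components does Fourier-ICA extract from one delayed source that has no rhythm?*

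Related effects are known. Principal component analysis (PCA) of smooth or shifted signals produces oscillations that are absent from the data (Shinn, 2023), and we borrow the word "phantom" from that work. Davies and James (2007) studied time-domain ICA of delayed copies of one channel as a way of learning filters. Anemüller et al. (2003) modelled propagating activity with a separate mixing matrix for each band. These studies do not determine the maximizers of the pooled objective.

For kurtosis, our question is that of maximizing $\sum_j\|P_j\|_4^4$ over orthonormal bases of trigonometric polynomials. The problem for a single polynomial is classical. With $n$ consecutive frequencies and $\|P\|_2=1$, the maximum of $\|P\|_4^4$ is $(0.6869\ldots+o(1))n$ (Garsia et al., 1969). The Dirichlet kernel, which gives about $2n/3$, is therefore not extremal. The best earlier bound we know for a basis comes from applying that result to each vector.

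The same quartic criterion is used to localize orbitals in chemistry (von Niessen, 1972). Exact optimal bases are known for quadratic measures of spread, which lead to eigenvalue problems (Kivelson, 1982; Jaming and Powell, 2007).

Here we solve the quartic problem exactly for every $n$. Although a single Dirichlet kernel can be improved, a basis of them cannot. The proof has three ingredients: 1) an upper bound for one vector whose sum is the same for all bases, 2) a sum-of-squares identity based on the doubling map of the circle, and 3) a stability estimate, which carries the result over to finite windows and other models.

## 2. Model

### 2.1. One source observed with several delays

We shift the analysed band, of width $B$, to complex baseband and measure time in units of $1/B$. Frequency $\omega$ then runs over $[-\pi,\pi]$. An integral without limits denotes the mean over this interval.

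Let $n\ge2$, and let $s,\nu_0,\dots,\nu_{n-1}$ be independent circular Gaussian white noises of unit variance. The data are

$$x_\tau=Az_\tau,\qquad z_{a,\tau}=\sqrt\eta\,s_{\tau-a}+\sqrt{1-\eta}\,\nu_{a,\tau},\qquad a=0,\dots,n-1. \tag{1}$$

Here $A$ has full column rank, and $\eta\in(0,1]$ is the share of the power due to the source. For diagonal $A$ and $\eta=1$, this is the delay model of Hyvärinen et al. (2010) with one source. A general $A$ allows for field spread.

The short-time Fourier transform is $\hat z(t,\omega)=\sum_\tau w_\tau z_{t+\tau}e^{-i\omega\tau}$, with a real finite window satisfying $\sum w_\tau^2=1$. We pool it over $t$ and uniformly over $\omega$, and work with population expectations.

The pooled covariance of $\hat z$ is the identity. The complete sets of uncorrelated unit-variance components are therefore

$$y_j=\sum_a u_{j,a}\hat z_a ,$$

where $u_1,\dots,u_n$ is an orthonormal basis of $\mathbb C^n$.

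### 2.2. The objective functions

For a unit vector $u$, put

$$P_u(\omega)=\sum_{a=0}^{n-1}u_ae^{-ia\omega},\qquad h_u=|P_u|^2 .$$

Then $0\le h_u\le n$ and $\int h_u=1$. Given $\omega$, the component defined by $u$ is circular Gaussian with variance $1-\eta+\eta\,\mathcal Wh_u(\omega)$.

Here $\mathcal W$ is convolution with the probability density $|\sum_\tau w_\tau e^{-i\omega\tau}|^2$. It multiplies the $k$th Fourier coefficient by $\rho_k=\sum_\tau w_\tau w_{\tau+k}$. In the *long-window model*, where a delay is exactly a phase factor, $\mathcal W$ is the identity.

Hyvärinen et al. (2010) analyse the sum of kurtoses and recommend a robust objective in practice. In our model these are

$$K=\sum_j\big(E|y_j|^4-2\big)=2\eta^2\sum_j\Big(\int(\mathcal Wh_{u_j})^2-1\Big), \tag{2}$$

$$J=-\sum_jE\log(1+|y_j|^2)=-\sum_j\int\phi(1-\eta+\eta\,\mathcal Wh_{u_j}), \tag{3}$$

where $\phi(v)=\int_0^\infty\log(1+vt)e^{-t}dt$.

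Finally, let $d_\theta=n^{-1/2}(e^{ia\theta})_{a=0}^{n-1}$ and $d=d_0$. A *Fourier basis* consists of the vectors $d_{\theta+2\pi j/n}$, $j=1,\dots,n$, for some $\theta$, in any order and with arbitrary unimodular factors. The corresponding polynomials are equispaced Dirichlet kernels.

## 3. Results

Formal statements and proofs are given in the Appendix.

### 3.1. Kurtosis turns white noise into a comb of rhythms

Theorem 1 shows that every unit vector satisfies

$$\int|P_u|^4+\frac2n\sum_a\Big(a-\frac{n-1}2\Big)^2|u_a|^2\le\frac{5n^2+1}{6n}, \tag{4}$$

with equality only for unimodular multiples of the $d_\theta$. A filter can thus beat the Dirichlet kernel only by moving weight towards the middle delays. In an orthonormal basis every delay receives total weight one, so the other filters must pay for the gain. Summing (4) gives

$$\sum_j\int|P_{u_j}|^4\le\frac{2n^2+1}3, \tag{5}$$

with equality exactly for the Fourier bases.

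In the long-window model, this determines the maximizers of $K$ for every $\eta$. Component $j$ has the spectrum

$$1-\eta+\eta\,\frac{\sin^2(n(\omega-\theta_j)/2)}{n\sin^2((\omega-\theta_j)/2)},\qquad\theta_j=\theta+\frac{2\pi j}n,$$

and kurtosis $2\eta^2(n-1)(2n-1)/(3n)$. Its estimated mixing column is proportional to $A(e^{-ia\theta_j})_a$. This is precisely the column that a true rhythm of frequency $\theta_j$ would produce with the same delays.

For example, in the 5–30 Hz band used by Hyvärinen et al. (2010), the unit of time is 40 ms. White noise with delays of 0, 40 and 80 ms gives three components whose peaks are 8.3 Hz apart.

Inequality (4) also has a continuous form, obtained by Riemann sums and density. If $f\in L^2(\mathbb R)$ has unit norm and spectrum in $[-\pi,\pi]$, then

$$\|f\|_4^4+\frac{\|f'\|_2^2}{2\pi^2}\le\frac56 ,$$

and $f(t)=\sin(\pi t)/(\pi t)$ attains equality.

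### 3.2. Finite windows and the robust objective

The deficit in (4) is at least an absolute constant times $n$ times the squared distance from the extremizers (Theorem 2). Consequently, small changes of the objective do not move the maximizers at all. They remain exactly the Fourier bases for a rectangular window whose length exceeds a fixed multiple of $n$ (Theorem 3).

The robust objective is governed by $n\eta$, the total power of the source. For such windows, its maximizers are the Fourier bases if $n\eta$ is below an absolute constant. In the long-window model, no Fourier basis is optimal once $n\eta$ exceeds another absolute constant. The condition on $n\eta$ is therefore sharp in order.

### 3.3. Coloured sources and irregular delays

Theorem 4 treats a noise-free source in the long-window model. It allows any spectrum bounded above and away from zero, and irregular delays that fill an interval of length $n$ sufficiently densely. As in the original method, PCA is applied first.

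As $n\to\infty$, PCA retains $n+o(n)$ dimensions, and the maximum of $K$ is $(4/3+o(1))n^2$. Almost all optimal components approach Dirichlet kernels. Their peak frequencies become uniformly distributed over the band, *whatever the spectrum of the source*. With the robust objective, almost all optimal components still concentrate their power on a vanishing fraction of the band.

## 4. General discussion

Narrow-band components with orderly phase lags do not by themselves confirm the narrow-band assumption of Fourier-ICA. They are also the exact optimum for a source with a flat spectrum. The number of phantoms in our models is about the bandwidth times the spread of the delays, so the effect matters for wide bands and slow propagation.

The solution suggests a check. Phantom components are uncorrelated only after pooling. At a fixed frequency, their cross-spectrum in the long-window model is $\eta P_{u_j}\overline{P_{u_k}}$, whereas that of independent sources vanishes. Frequency-resolved coherence between components can therefore expose them.

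Our results concern global maximizers of population objectives, with all retained components estimated jointly. They do not cover finite samples, deflation or the convergence of FastICA, and they do not show that any published component is a phantom. For a white source the offset $\theta$ is undetermined, which resampling may reveal. We have not determined the exact optimum of the robust objective for strong sources.

## A. Mathematical analysis

Write $I=\{0,\dots,n-1\}$, $\sigma_k=1-|k|/n$ for $|k|<n$, and

$$F(u)=\int h_u^2=\sum_{a+b=a'+b'}u_au_b\bar u_{a'}\bar u_{b'},\qquad F_n=F(d)=\sum_k\sigma_k^2=\frac{2n^2+1}{3n}.$$

Define

$$\Lambda_a=\sum_{b\in I}\sigma_{a-b}=\frac{3n^2+1}{4n}-\frac1n\Big(a-\frac{n-1}2\Big)^2 .$$

The mean of $\Lambda_a$ over $I$ is $F_n$. For a unit vector $u$, the deficit in (4) is

$$\Delta(u)=\sum_a(2\Lambda_a-F_n)|u_a|^2-F(u).$$

Until Section A.4, $C$ denotes absolute constants.

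### A.1. The sharp inequality

Bounding each vector by a quadratic form and taking the trace is a standard way to certify optimal quantum measurements; see Holevo and Utkin (2025). The work lies in proving the bound.

**Theorem 1.** *Let $n\ge2$. Every unit vector $u\in\mathbb C^n$ satisfies $\Delta(u)\ge0$, with equality if and only if $u=\zeta d_\theta$ with $|\zeta|=1$. Every orthonormal basis satisfies*

$$\sum_jF(u_j)=\frac{2n^2+1}3-\sum_j\Delta(u_j). \tag{6}$$

*In particular, (5) holds, with equality exactly for the Fourier bases.*

**Proof.** Put $r_a=|u_a|$, $p_a=r_a^2$ and $q_a=p_a-1/n$, so that $\sum q_a=0$. We have

$$F(u)\le F(r)=\sum_{a,k,t}(r_ar_{a+k})(r_{a+t}\,r_{a+k+t}),$$

where the sum runs over the integer triples for which all four indices lie in $I$.

The summand is symmetric in $k$ and $t$. We may therefore insert a weight $\mu(k,t)$, equal to $2$, $1$ or $0$ according as $|t|<|k|$, $|t|=|k|$ or $|t|>|k|$. Bound the product of the two brackets by the mean of their squares, and use the substitution $(a,t)\mapsto(a+t,-t)$. This gives

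$$F(r)\le H(p):=\sum_{a,b}H_{ab}p_ap_b,\qquad H_{ab}=\sum_{t:\ a+t,\,b+t\in I}\mu(b-a,t).$$

The matrix $H$ is symmetric, and $H_{aa}=1$. With $y_a=a+\frac12$, counting gives

$$H_{ab}=2\min(k,y_a)+2\min(k,n-y_b),\qquad k=b-a>0. \tag{7}$$

In a row sum, the symmetry in $k,t$ lets us remove the weight again, so $\sum_bH_{ab}=\sum_b(n-|a-b|)=n\Lambda_a$. Expanding around the uniform vector yields $H(p)=\sum_a(2\Lambda_a-F_n)p_a+H(q)$. Hence

$$\Delta(u)\ge\Delta(r)\ge-H(q). \tag{8}$$

Define $Q(y)=\sum_aq_a\mathbf 1[y\ge y_a]$ on $[0,n)$, and extend it with period $n$. For each integer $m$, it has a constant value $Q_m$ on $(m-\frac12,m+\frac12)$, and $q_a=Q_{a+1}-Q_a$. The sign of $H(q)$ is settled by the following identity.

**Lemma 1.** *If $q\in\mathbb R^n$ and $\sum q_a=0$, then*

$$-H(q)=4\int_0^n\big(Q(2y)-Q(y)\big)^2dy-\sum_aq_a^2=\frac12\sum_{m\in I}\sum_\pm\big(2Q_m-Q_{2m}-Q_{2m\pm1}\big)^2. \tag{9}$$

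*This quantity vanishes only for $q=0$.*

*Proof of Lemma.* On $[0,n)$ we have $Q(2y)-Q(y)=\sum_aq_a\chi_a(y)$, where

$$\chi_a(y)=\mathbf 1[y\ge y_a/2]-\mathbf 1[y\ge y_a]+\mathbf 1[y\ge(y_a+n)/2].$$

For $k=b-a>0$, the difference $\chi_a-\chi_b$ is the alternating sum of the indicators of three intervals, of lengths $k/2$, $k$ and $k/2$. The first and third are disjoint. They overlap the second in lengths $\frac12(k-y_a)_+$ and $\frac12(k-n+y_b)_+$, respectively. By (7), $\int_0^n(\chi_a-\chi_b)^2dy=H_{ab}/2$. Since $\sum q_a=0$,

$$\int_0^n\Big(\sum_aq_a\chi_a\Big)^2dy=-\frac12\sum_{a,b}q_aq_b\int_0^n(\chi_a-\chi_b)^2dy=-\frac14\sum_{a\ne b}H_{ab}q_aq_b .$$

This proves the first equality.

On $(m-\frac12,m+\frac12)$, the function $Q(2y)$ takes the values $Q_{2m-1},Q_{2m},Q_{2m+1}$ on intervals of lengths $\frac14,\frac12,\frac14$. Four times the integral therefore equals

$$\sum_{m,\pm}\big[(Q_m-Q_{2m})^2+(Q_m-Q_{2m\pm1})^2\big]=\frac12\sum_{m,\pm}\big[(Q_{2m}-Q_{2m\pm1})^2+(2Q_m-Q_{2m}-Q_{2m\pm1})^2\big].$$

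The numbers $2m-1$ and $2m$ together cover each residue modulo $n$ twice. The first terms on the right thus contribute $\sum q_a^2$, which proves the second equality.

Suppose (9) vanishes. If $Q_m$ is maximal, then so are $Q_{2m}$ and $Q_{2m+1}$. Iterating reaches every residue, so $Q$ is constant and $q=0$. This proves the lemma.

We return to the theorem. By (8) and (9), $\Delta(u)\ge0$. Equality requires $r=d$ and $F(u)=F(r)$. Then $u_{a+1}u_b=u_au_{b+1}$ whenever the indices lie in $I$, so $u=\zeta d_\theta$. Conversely, these vectors have zero deficit.

Equation (6) follows from $\sum_j|u_{j,a}|^2=1$. Finally, $d_\theta\perp d_{\theta'}$ exactly when $\theta-\theta'$ is a multiple of $2\pi/n$ that is nonzero modulo $2\pi$. ∎

### A.2. Stability

Let $\operatorname{dist}(u)=\min_{|\zeta|=1,\,\theta}\|u-\zeta d_\theta\|$.

**Theorem 2.** *There is an absolute constant $\kappa>0$ such that $\Delta(u)\ge\kappa n\operatorname{dist}(u)^2$ for all $n\ge2$ and all unit vectors $u\in\mathbb C^n$.*

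**Proof.** We treat the moduli first. Keep the notation above and put $\beta^2=1-\langle r,d\rangle^2$. Then

$$\|r-d\|^2\le2\beta^2,\qquad\|q\|_1\le\|r-d\|\,\|r+d\|=2\beta .$$

For $|k|<n$, with sums over $a,a+k\in I$, define

$$X_k=\sum r_ar_{a+k}-\sigma_k,\qquad D_k=\sum(r_a-r_{a+k})^2,\qquad\ell_k=\tfrac12\sum(q_a+q_{a+k}).$$

Let $D=\sum_k\sigma_kD_k$. We have $X_k=\ell_k-D_k/2$ and $\sum_k\sigma_k\ell_k=\sum_a\Lambda_aq_a$. Expanding $F(r)=\sum_k(\sigma_k+X_k)^2$ therefore gives $\Delta(r)=D-\|X\|^2$. Since $-X_k\le\sigma_k$,

$$\|X\|^2=\sum_kX_k\ell_k-\tfrac12\sum_kX_kD_k\le\tfrac14\|X\|^2+\|\ell\|^2+\tfrac12D .$$

Eliminating $\|X\|^2$, we obtain

$$D\le3\Delta(r)+4\|\ell\|^2. \tag{10}$$

To bound $D$ from below, put $t_a=y_a/n-\frac12$. Then $\sum t_a=0$, $\sum t_a^2\le n/12$, and $\sigma_{a-b}=1-|t_a-t_b|\ge\frac12+2t_at_b$. Thus

$$D\ge\sum_{a,b}\big(\tfrac12+2t_at_b\big)(r_a-r_b)^2=n\beta^2-4\Big(\sum_at_ar_a\Big)^2\ge\tfrac23n\beta^2. \tag{11}$$

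Next, $\ell_{\pm k}=(Q_{-k}-Q_k)/2$ for $k\ge0$. Hence $\|\ell\|^2\le2n\sum_{j\ne0}|\hat Q_j|^2$, where $\hat Q_j=n^{-1}\int_0^nQ(y)e^{-2\pi ijy/n}dy$. We split this sum in two.

Integration by parts gives $|\hat Q_j|\le\|q\|_1/(2\pi|j|)$. The nonzero multiples of four therefore contribute at most $\beta^2/48$.

For the other indices, let $G(y)=Q(y)-Q(2y)$. If $j$ is odd, then $\hat Q_j=\hat G_j$ and $\hat Q_{2j}=\hat G_j+\hat G_{2j}$. By (8) and (9), these indices contribute at most

$$\frac3n\int_0^nG^2\,dy\le\frac3{4n}\big(\Delta(r)+4\beta^2\big).$$

Combining these bounds with (10) and (11) gives $(n/2-24)\beta^2\le9\Delta(r)$. For $n\ge96$ we conclude that

$$n\|r-d\|^2\le C\Delta(r). \tag{12}$$

For each of the finitely many smaller $n$, the form $-H$ is positive definite on $\{\sum q_a=0\}$, and $|q_a|\ge n^{-1/2}|r_a-n^{-1/2}|$. So (12) holds for all $n$.

We turn to the phases. Write $u_a=r_a\zeta_a$ with $|\zeta_a|=1$, and put

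$$\varepsilon=n^{-3}\sum_{a+b=a'+b'}|\zeta_a\zeta_b-\zeta_{a'}\zeta_{b'}|^2 .$$

We have

$$\Delta(u)-\Delta(r)=\tfrac12\sum_{a+b=a'+b'}r_ar_br_{a'}r_{b'}|\zeta_a\zeta_b-\zeta_{a'}\zeta_{b'}|^2 .$$

At most $4n\|r-d\|^2$ indices have $r_a<1/(2\sqrt n)$, and each lies in at most $4n^2$ quadruples. All other quadruples have $r_ar_br_{a'}r_{b'}\ge1/(16n^2)$. Together with (12), this gives $\varepsilon\le C\Delta(u)/n$.

Since $\|u-n^{-1/2}(\zeta_a)_a\|=\|r-d\|$, the following lemma completes the proof. It is a linearity test of a known type (Blum et al., 1993; Eisner and Tao, 2012). We include a proof, using the doubling argument of Hyers (1941), because we need linear dependence on $\varepsilon$.

**Lemma 2.** *For unimodular $\zeta_a$ and $\varepsilon$ as above, $\operatorname{dist}\big(n^{-1/2}(\zeta_a)_a\big)^2\le C\varepsilon$.*

*Proof of Lemma.* We may assume that $\varepsilon$ is smaller than a suitable absolute constant. For $0\le k<n$, choose a unimodular $\xi_k$ minimizing

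$$\delta_k^2=n^{-1}\sum_{0\le a<n-k}|\zeta_{a+k}-\xi_k\zeta_a|^2 .$$

Comparing with the choices $\zeta_{b+k}\bar\zeta_b$ and summing over $b$ and $k$ gives $\sum_k(n-k)\delta_k^2\le\varepsilon n^2$.

Let $m=\lfloor n/2\rfloor$, $0\le k\le m$ and $0\le l\le n/4$. For each $0\le a<n-k$, at least one of $a-l$ and $a+k+l$ lies in $I$. Comparing $\zeta_{a+k}$ with $\xi_{k+l}\bar\xi_l\zeta_a$ through that index gives $\delta_k^2\le4(\delta_l^2+\delta_{k+l}^2)$. Averaging over $l$ yields $\delta_k^2\le C\varepsilon$ for every $k\le m$. By the triangle inequality, the angle between $\xi_{k+l}$ and $\xi_k\xi_l$ is then at most $\tau=C\sqrt\varepsilon<1$ for all $k,l\ge0$ with $k+l\le m$.

Choose arguments $\psi_k$ of $\xi_k$ with $\psi_0=0$ and $|\psi_{k+1}-\psi_k-\psi_1|\le\tau$. The quantity $\psi_{k+l}-\psi_k-\psi_l$ vanishes at $l=0$, changes by at most $2\tau$ per step in $l$, and stays within $\tau$ of $2\pi\mathbb Z$. Its modulus is therefore at most $\tau$.

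Put $\theta=\psi_m/m$, $\psi'_k=\psi_k-k\theta$ and $M=\max_{k\le m}|\psi'_k|$. For $k\le m/2$ we have $|\psi'_k|\le(M+\tau)/2$. For $m/2<k\le m$ we have $|\psi'_k|\le|\psi'_{m-k}|+\tau$. Hence $M\le3\tau$.

The sequence $\zeta'_a=\zeta_ae^{-ia\theta}$ thus satisfies $\sum_a|\zeta'_{a+k}-\zeta'_a|^2\le Cn\varepsilon$ for $k\le m$. Composing two shifts extends this to all $k<n$. Summing over $k$, we find an index $b$ with $\sum_a|\zeta'_a-\zeta'_b|^2\le Cn\varepsilon$. This proves the lemma and the theorem. ∎

### A.3. Finite windows and the robust objective

Quadratic stability was used by Christ (2015), in a different problem, to show that extremizers survive a perturbation. In our setting, the first-order term of the perturbation cancels over a basis.

**Theorem 3.** *There are absolute constants $\varepsilon_0,\gamma_0>0$ with the following properties in model (1).*

1. *If $|1-\rho_k|\le\varepsilon_0$ for all $|k|<n$, the maximizers of $K$ are exactly the Fourier bases.*
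2. *If in addition $n\eta\le\varepsilon_0$, the same is true of $J$.*
3. *In the long-window model with $n\eta\ge\gamma_0$, no Fourier basis maximizes $J$.*

A rectangular window of length at least $n/\varepsilon_0$ satisfies the condition on $\rho_k$.

**Proof.** Since $\int\mathcal Wh_u=1$, affine terms in the integrands of (2) and (3) do not matter. Both objectives are thus equivalent to $\sum_j\int\chi(\mathcal Wh_{u_j})$ with $\chi(0)=\chi'(0)=0$. For $K$ we take $\chi''=2$. For $J$ we take $\chi''(v)=2\phi''(1-\eta+\eta v)/\phi''(1)$.

The derivative $\phi'''$ is bounded on $[0,\infty)$. In parts 1 and 2 we therefore have $|\chi''-2|\le\varepsilon$ on $[0,n]$ and $|1-\rho_k|\le\varepsilon$, with $\varepsilon=C\varepsilon_0$.

Put $\Psi(u)=\int\chi(\mathcal Wh_u)-F(u)$. Neither $\Psi$ nor the moduli $|u_a|$ change under $u_a\mapsto\zeta e^{ia\theta}u_a$, so we may assume that $\operatorname{dist}(u)=\|u-d\|$. Then $\|h_u-h_d\|_2^2\le4n\operatorname{dist}(u)^2$. Taylor's formula gives

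$$\Big|\Psi(u)-\Psi(d)-\int T\,(h_u-h_d)\Big|\le3\varepsilon\|h_u-h_d\|_2^2,\qquad T=\mathcal W\big[\chi'(\mathcal Wh_d)\big]-2h_d .$$

The function $T$ is real and even. Since $|\chi'(v)-2v|\le\varepsilon v$, its Fourier coefficients satisfy $|T_k|\le5\varepsilon$ for $|k|<n$. With $\lambda_a=\sum_{b\in I}T_{a-b}$,

$$\int Th_u=\sum_a\lambda_a|u_a|^2-\frac12\sum_{a,b}T_{a-b}|u_a-u_b|^2 .$$

Moreover, $\sum_{a,b}|u_a-u_b|^2\le2n\|u-d\|^2$. Every unit vector therefore satisfies

$$\Psi(u)\le\Psi(d)+\sum_a\lambda_a\big(|u_a|^2-1/n\big)+17\varepsilon n\operatorname{dist}(u)^2 .$$

The middle term sums to zero over an orthonormal basis. By (6) and Theorem 2,

$$\sum_j\int\chi(\mathcal Wh_{u_j})\le n\int\chi(\mathcal Wh_d)-(\kappa-17\varepsilon)\,n\sum_j\operatorname{dist}(u_j)^2 .$$

Fourier bases attain the first term on the right. Parts 1 and 2 follow once $17\varepsilon<\kappa$.

For part 3, let $\gamma=n\eta\ge16$. We have $e^{-1}\le(1+v)\phi'(v)\le1$ for $v\ge0$. Hence $-J-n\phi(1-\eta)$ is comparable, up to absolute constants, to

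$$\mathcal C=\sum_j\int\log(1+\eta h_{u_j}).$$

For a Fourier basis, use $h_d(\omega)\ge4\sin^2(n\omega/2)/(n\omega^2)$ and integrate over $|n\omega|\le\sqrt\gamma$. This gives $\mathcal C\ge\sqrt\gamma/C$.

We build a better basis by the folding construction of Coifman and Meyer (1991). Put $R=\lfloor n\gamma^{-1/4}\rfloor$ and $L=n-R$, so that $1\le R\le L$. Let $e_a$ be the coordinate vectors. For $0\le a<R$, put $\alpha_a=\pi a/(2R)$ and

$$v_a=\sin\alpha_a\,e_a+\cos\alpha_a\,e_{a+L},\qquad v'_a=\cos\alpha_a\,e_a-\sin\alpha_a\,e_{a+L}.$$

For $R\le a<L$, put $v_a=e_a$. Apply the unitary discrete Fourier transform of length $L$ to the $v_a$, and that of length $R$ to the $v'_a$. The result is an orthonormal basis.

Each vector of the first kind is $L^{-1/2}$ times a modulated taper whose second differences have $\ell^1$ norm at most $C/R$. Two summations by parts give $h\le C/(nR^2\omega^4)$, where $\omega$ is the circular distance from the modulation frequency. Each vector of the second kind is $R^{-1/2}$ times a modulated sequence of variation at most $C$, so $h\le C/(R\omega^2)$.

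Since $\int_{\mathbb R}\log(1+b|\omega|^{-k})\,d\omega\le Cb^{1/k}$ for $k=2,4$, this basis has

$$\mathcal C\le C\big(\gamma^{1/4}(n/R)^{1/2}+\gamma^{1/2}(R/n)^{1/2}\big)\le C\gamma^{3/8}.$$

For large $\gamma$, it has a larger value of $J$ than every Fourier basis. ∎

### A.4. Coloured sources and irregular delays

We now use the long-window model without background. Fix a source spectrum $S$, real delays $\delta_c$ and gains $\alpha_c$, for $c\in\mathbb Z$. At frequency $\omega$, channel $c$ equals $g_c(\omega)Z$, where $Z$ is a standard circular Gaussian common to all channels and

$$g_c(\omega)=\alpha_c\sqrt{S(\omega)}\,e^{-i\delta_c\omega}.$$

A component has the form $f(\omega)Z$, with spectrum $|f|^2$. Pooled covariances are inner products in $L^2$. For orthonormal $f_j$, the objectives are $K=2\sum_j(\int|f_j|^4-1)$ and $J=-\sum_j\int\phi(|f_j|^2)$.

**Theorem 4.** *Suppose that:*

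1. *The spectrum, the gains and the number of delays in any unit interval are bounded.*
2. *There are $\lambda_0,\lambda_1>0$ with $\lambda_0\|f\|_2^2\le\sum_c|\langle f,g_c\rangle|^2\le\lambda_1\|f\|_2^2$ for all $f\in L^2$.*
3. *The channels with $0\le\delta_c<n$ are recorded, and the principal components of variance greater than a fixed $\lambda\in(0,\lambda_0)$ are retained.*

*Then, as $n\to\infty$:*

*(a) The retained dimension is $n+o(n)$, and $\max K=(4/3+o(1))n^2$.*

*(b) For any bases $(f_j)$ with $K=(4/3+o(1))n^2$, there are unimodular $\zeta_j$ and frequencies $\theta_j$ such that $\sum_j\|f_j-\zeta_jP_{d_{\theta_j}}\|_2^2=o(n)$. The empirical distribution of the $\theta_j$ tends to the uniform distribution.*

*(c) For maximizers of $J$ and any fixed $\varepsilon>0$, all but $o(n)$ components have at least $1-\varepsilon$ of their power on a set occupying at most a fraction $\varepsilon$ of the band.*

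Assumption 2 holds if $S$ and $|\alpha_c|$ are bounded above and away from zero, and the delays are the integers. It also holds if, instead, all gaps $\delta_{c+1}-\delta_c$ lie in a compact subinterval of $(0,1)$, because the exponentials $e^{-i\delta_c\omega}$ then form a frame (Gröchenig, 1992).

**Proof.** Constants may now depend on the data in the assumptions. Let $\Gamma=\sum_c\langle\cdot,g_c\rangle g_c$, summed over the recorded channels, and let $\Gamma'$ be the corresponding sum over the others. PCA retains the spectral subspace $V$ of $\Gamma$ for eigenvalues above $\lambda$. Let $\Pi_V$ and $\Pi$ be the projections onto $V$ and onto $\{P_u:u\in\mathbb C^n\}$. We compare them by a trace argument in the manner of Landau (1967).

The function $t\mapsto\int\sqrt S\,e^{-it\omega}$ and its derivative belong to $L^2(\mathbb R)$. The suprema $b_l$ of its squared modulus over $[l,l+1]$ are therefore summable. Since $|\langle g_c,e^{-ik\omega}\rangle|^2\le Cb_{\lfloor\delta_c\rfloor-k}$,

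$$\operatorname{tr}\big(\Gamma(1-\Pi)\big)+\operatorname{tr}(\Gamma'\Pi)\le C\sum_l\min(|l|,n)\,b_l=o(n).$$

As $\lambda\Pi_V\le\Gamma$, the Hilbert–Schmidt norm satisfies $\|(1-\Pi)\Pi_V\|_{HS}^2=o(n)$.

For $f\perp V$, Assumption 2 gives $\langle\Gamma'f,f\rangle\ge(\lambda_0-\lambda)\|f\|_2^2$. Using $(1-\Pi_V)\Pi=\Pi(1-\Pi_V)\Pi-(1-\Pi)\Pi_V\Pi$, we find

$$\sqrt{\lambda_0-\lambda}\,\|(1-\Pi_V)\Pi\|_{HS}\le\sqrt{\operatorname{tr}(\Gamma'\Pi)}+\sqrt{\lambda_1}\,\|(1-\Pi)\Pi_V\|_{HS}=o(\sqrt n).$$

The difference of the two squared Hilbert–Schmidt norms is $\dim V-n$, which is therefore $o(n)$.

We can now transfer bases between the two spaces. Given an orthonormal basis of either, take $\min(n,\dim V)$ of its vectors and project their span into the other space. Let $s_i$ be the singular values of this map. Its polar factor, extended to an isometry, moves the chosen vectors by a total squared distance of

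$$2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=o(n).$$

Complete the images to a basis. Starting from either space, we obtain bases $(f_j)$ and $(P_{u_j})$ with $o(n)$ unmatched vectors, and with $\sum\|f_j-P_{u_j}\|_2^2=o(n)$ over the matched pairs.

A unit vector $f\in V$ is a combination of $O(n)$ uniformly bounded functions $g_c$, with coefficients of squared norm at most $1/\lambda$. Thus $\|f\|_\infty^2\le Cn$. It follows that $\int|f|^4\le Cn$ and

$$\Big|\int|f_j|^4-F(u_j)\Big|\le Cn\|f_j-P_{u_j}\|_2 .$$

By the Cauchy–Schwarz inequality, the transfer changes $K$ by $o(n^2)$. Theorem 1 now gives (a).

For (b), equation (6) and Theorem 2 give $\sum_j\operatorname{dist}(u_j)^2=o(n)$, which is the stated approximation. Every orthonormal basis has $\sum_jh_{u_j}\equiv n$, so $n^{-1}\sum_jh_{d_{\theta_j}}\to1$ in $L^1$. Taking Fourier coefficients gives $n^{-1}\sum_je^{ik\theta_j}\to0$ for each $k\ne0$, and Weyl's criterion applies.

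For (c), the function $t\mapsto\phi(t^2)$ is 1-Lipschitz and vanishes at zero, while $\int|P_d|\to0$. Transferring a Fourier basis to $V$ therefore shows that a maximizer of $J$ has $\sum_j\int\phi(|f_j|^2)=o(n)$.

By concavity, $v\le\phi(v)/(\varepsilon\phi(1/\varepsilon))$ for $0\le v\le1/\varepsilon$. The total power of the components outside their respective sets $\{|f_j|^2>1/\varepsilon\}$ is thus $o(n)$. Each of these sets has normalized measure at most $\varepsilon$, and (c) follows. ∎
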